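\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\di}{\,\mathrm{d}}

\title{Elliptically Symmetric Distributions: Convex Losses and Arbitrary Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study structured covariance estimation in heavy tailed elliptical distributions. The constrained likelihood of the multivariate generalized Gaussian distribution (MGGD) is known to have a convex formulation when the shape parameter is at least one half and the graph is chordal. We remove both restrictions by changing the loss: the log-determinant is replaced by the logarithm of a one dimensional integral, which in the distribution-free case amounts to replacing the volume of an ellipsoid by its capacity. The new loss is strictly convex in the inverse scatter matrix, its expectation is minimized at the true shape in every elliptical distribution, and it has a minimizer exactly when the Gaussian likelihood does. Two such convex programs asymptotically attain the Cram\'er--Rao bound on every graph, for every shape parameter below one and in Tyler's limit. We then prove a finite sample comparison, valid for every convex cone of constraints. If an effective rank is large compared with the logarithm of the dimension, one program reproduces the estimate that would have been obtained from Gaussian data, up to a small fraction of its error bound. A companion loss handles convex constraints on the scatter matrix itself.
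\end{abstract}

\section{Introduction}

Many procedures in array processing, finance and network inference start from an estimated covariance matrix. When samples are few and tails are heavy, the estimator must exploit structure and also limit the influence of large observations. Each task alone is tractable. The Gaussian negative log-likelihood is convex in the inverse covariance, so it accommodates prescribed zeros and sparsity penalties \cite{Dempster,Rothman}. The negative log-likelihoods of Tyler \cite{Tyler} and of the multivariate generalized Gaussian distribution (MGGD) are geodesically convex \cite{Wiesel,ZWG}. The two properties are hard to combine, because geodesics do not preserve zeros.

Zhang, Wiesel and Greco \cite{ZWG} combined them in one setting. If the graph is chordal and the shape parameter satisfies $\beta\ge1/2$, the MGGD problem is convex in a Cholesky factor. They left open smaller $\beta$, non-chordal graphs, and structure learning without a known perfect order. Other work follows three routes. The first keeps the non-convex likelihood and applies a local method \cite{Finegold,Sun}; in linear models its stationary points approach the truth as the sample grows \cite{Wald}. The second fits the structure to an unconstrained M-estimator \cite{VogelTyler,Meriaux}. This is asymptotically efficient, but it needs more samples than variables. The third feeds a simpler statistic to a Gaussian method. Rank correlations give the usual rates for sparse models \cite{Liu}, but are not efficient in general. Spatial signs are biased, and the available bounds contain a term that does not decrease with the sample size \cite[Section 3.7]{Feng}.

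The first part of this paper shows that robustness does not require a non-convex loss. We keep the reweighted sample covariance used in the iteration of \cite{ZWG}, and replace the log-determinant by a different convex function. A single step then becomes consistent from any starting point, and two steps are asymptotically efficient. This holds on every graph and for every $0\le\beta<1$; for $\beta\ge1$ the likelihood problem is already convex. At $\beta=0$ the estimator is distribution-free and needs no moments. We stress that we replace the likelihood, and make no claim that the likelihood itself is unimodal.

The second part treats finite samples. We compare the distribution-free estimator with the Gaussian maximum likelihood estimate (MLE) computed from a latent Gaussian sample, under an arbitrary convex cone of constraints. This yields bounds with no condition number and with far fewer samples than variables, as well as a convex program for unknown graphs that needs no ordering. Finally, we construct a second exact loss, which is convex in the scatter matrix. It covers Toeplitz and banded covariances, for which a consistent semidefinite relaxation was given in \cite{COCA}.

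Several ingredients have precedents. Integral formulas for the spatial sign covariance appear in \cite{DTV}, and are inverted numerically in \cite{DFV} to remove its bias. Up to scale, our loss at $\beta=0$ is a projective power score for the angular Gaussian density; such scores were applied to Student models in \cite{Eguchi}. Convex fitting through a Bregman divergence is developed in \cite{Zwiernik}. To our knowledge, it has not been observed that the reweighted covariance of an elliptical law is, up to scale, the gradient of a convex function of the inverse scatter matrix.

Section~\ref{sec:prel} collects background. Section~\ref{sec:convex} introduces the loss and proves convexity and efficiency. Section~\ref{sec:finite} contains the finite sample theory, Section~\ref{sec:scatter} the companion loss, and Section~\ref{sec:disc} a discussion.

All matrices are real and $p\ge3$. We write $\langle X,Y\rangle=\tr(XY)$ for symmetric matrices, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

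\section{Preliminaries}\label{sec:prel}

\subsection{Elliptical distributions}
We observe independent copies $z_1,\dots,z_n$ of an elliptically symmetric vector
\[
z=\rho\,\Sigma^{1/2}u\in\R^p .
\]
Here $u$ is uniform on the unit sphere, $\rho>0$ is independent of $u$, and $\Sigma\succ0$ is the scatter matrix. We put $\Omega=\Sigma^{-1}$. The target is the \emph{shape}, that is, $\Omega$ up to a positive factor. An unknown center can be removed by taking differences of disjoint pairs of samples.

The MGGD has density proportional to $\exp(-(z^T\Omega z)^\beta/2)$, so that $\rho^{2\beta}\sim\chi^2_{p/\beta}$. For a traceless symmetric $H$,
\begin{equation}\label{eq:sphere}
\E\,u^THu=0,\qquad \E(u^THu)^2=\frac{2\|H\|_F^2}{p(p+2)}.
\end{equation}
We also need some standard facts on quadratic forms in a standard Gaussian vector $\xi$ of any dimension.

\begin{proposition}\label{prop:quad}
(a) Let $H$ be symmetric and $X=\xi^TH\xi-\tr H$. Then $\E X^2=2\|H\|_F^2$, $\E X^4\le60\|H\|_F^4$ and $(\E|X|)^2\ge\frac{2}{15}\|H\|_F^2$. Moreover, $\|X\|_{L^k}\le C(\sqrt k\|H\|_F+k\|H\|)$ for $k\ge1$.

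(b) If $H\succeq0$, $\tr H=1$ and $\|H\|\le1/r$, then $\E(\xi^TH\xi)^{-k}\le2^k$ for all integers $1\le k\le r/4$.
\end{proposition}

In (a), the first two claims are direct computations, the third follows by H\"older's inequality, and the last is Bernstein's inequality \cite{Vershynin}. For (b), concavity of the logarithm gives $\det(I+sH)^{-1/2}\le(1+s/r)^{-r/2}$. So the Laplace transform of $\xi^TH\xi$, and hence each negative moment, is at most that of $\chi^2_r/r$. The latter moment equals $\prod_{j=1}^k r/(r-2j)$.

\subsection{Graphical models}
A \emph{model} is a nonempty convex cone $\cK$ of positive definite matrices that is closed relative to the set of all positive definite matrices. The model of a graph $G=(V,E)$ consists of the matrices that vanish off the diagonal and the edges. The Gaussian MLE for a sample covariance $S$ minimizes $\langle S,K\rangle-\log\det K$ over $\cK$. The Bregman divergence of $-\log\det$ is
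\[
D(K\|K')=\tr(K'^{-1}K)-p-\log\det(K'^{-1}K),
\]
which is twice a Kullback--Leibler divergence between Gaussians.

A graph has treewidth less than $\tau$ if it is contained in a chordal graph whose cliques have at most $\tau$ vertices. We use two known facts.

\begin{proposition}\label{prop:graph}
Let $G$ have treewidth less than $\tau$.

(a) After reordering the variables, there are sets $J_1,\dots,J_p$ of size at most $\tau$ such that column $j$ of the Cholesky factor of every matrix in the model is supported on $J_j$ \cite[Proposition 4]{ZWG}.

(b) For Gaussian data with $n\ge\tau$, the Gaussian MLE exists almost surely \cite{Buhl}.
\end{proposition}

Part (b) fails for the global maximizer of Tyler's likelihood.

\begin{example}\label{ex:tyler}
Let $G$ be connected with Laplacian $Q$, and let $n<p$. Almost surely, $K_0=\diag(z_1)^{-1}Q\diag(z_1)^{-1}$ is well defined, and its kernel is the line through $z_1$, which contains no other sample. Along the feasible path $K=K_0+tI$, as $t\downarrow0$,
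\[
\frac pn\sum_{i=1}^n\log(z_i^TKz_i)-\log\det K=\Big(\frac pn-1\Big)\log t+O(1)\longrightarrow-\infty .
\]
\end{example}

\section{Convexity in the inverse scatter matrix}\label{sec:convex}

Fix $0\le\beta<1$ and a \emph{reference} matrix $A\succeq0$ of rank at least three, for instance $A=I$. The reweighted sample covariance is
\[
S=\frac1n\sum_{i=1}^n(z_i^TAz_i)^{\beta-1}z_iz_i^T .
\]
Up to scale, a step of the iteration in \cite{ZWG} from the current inverse scatter $A$ minimizes $\langle S,K\rangle-\log\det K$. We minimize instead
\begin{equation}\label{eq:loss}
L(K)=\langle S,K\rangle+\Phi(K),\qquad
\Phi(K)=2\log\int_0^\infty\frac{s^{-\beta}\di s}{\sqrt{\det(K+sA)}} .
\end{equation}
The integrand is $O(s^{-\beta})$ at zero and $O(s^{-3/2})$ at infinity, so $\Phi$ is finite for $K\succ0$. We denote the minimizer over a model by $\hat K$.

\begin{theorem}\label{thm:convex}
(a) On the positive definite matrices, $\Phi$ is smooth and strictly convex, and $\Phi+\log\det$ is concave.

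(b) If $\E\rho^{2\beta}<\infty$, then $\E L$ has a unique minimizer, and it is a positive multiple of $\Omega$.

(c) $L$ has a minimizer in a model $\cK$ if and only if
\begin{equation}\label{eq:exist}
\langle S,K_0\rangle>0\quad\text{for every nonzero $K_0$ in the closure of $\cK$.}
\end{equation}
This holds if and only if the Gaussian MLE for $z_1,\dots,z_n$ exists in $\cK$. The minimizer is unique.
\end{theorem}

We comment on the statement first. For $\beta=0$, the matrix $S$ does not depend on the radii, and (b) holds for every elliptical distribution. If also $A=I$, then $S$ is the spatial sign covariance, and $e^{-\Phi(K)/2}$ is proportional to the Newtonian capacity of the ellipsoid $\{x:x^TK^{-1}x\le1\}$ \cite{Landkof}. The corresponding Gaussian quantity $(\det K)^{1/2}$ is proportional to the volume of the same ellipsoid.

Part (b) is exact for every reference. With $-\log\det$ in place of $\Phi$, it holds only when $A$ is already proportional to $\Omega$; see \eqref{eq:grad} below. Part (c) should be compared with Example~\ref{ex:tyler}. It gives a distribution-free version of Dempster's covariance selection.

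\begin{corollary}\label{cor:dempster}
Let $\beta=0$ and $A=I$, and let $G$ be any graph for which the Gaussian MLE exists. This is almost surely the case when $n$ exceeds the treewidth of $G$. Then exactly one shape in the model of $G$ has a population sign covariance that agrees with $S$ on the diagonal and the edges, namely $\hat K$.
\end{corollary}

For the complete graph, the corollary says that the sign covariance is a bijection from shapes to positive definite matrices of trace one. Thus the inversion problem of \cite{DFV} always has a unique solution, given by a convex program.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:convex} and Corollary~\ref{cor:dempster}]
Write $\det(K+sA)^{-1/2}$ as a Gaussian integral, and integrate over $s$ first. This gives $\Phi=2\log Z+\text{const}$, where
\begin{equation}\label{eq:Z}
Z(K)=\int_{\R^p}(x^TAx)^{\beta-1}e^{-x^TKx/2}\di x .
\end{equation}
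A change of variables shows that
\begin{equation}\label{eq:homog}
\Phi(tK)=\Phi(K)-\nu\log t,\qquad \nu=p-2+2\beta>0 .
\end{equation}

(a) The function $Z$ is a Laplace transform that is finite on an open set, so it is smooth there. Let $x$ have density proportional to the integrand in \eqref{eq:Z}. Then
\begin{equation}\label{eq:hess}
\nabla\Phi(K)=-\E\,xx^T,\qquad \nabla^2\Phi(K)[H,H]=\tfrac12\Var(x^THx).
\end{equation}
The variance is positive for $H\ne0$, which proves strict convexity.

Next, let $g\sim N(0,K^{-1})$ and $v\sim N(0,A)$. The variables $g^TAg$ and $v^TK^{-1}v$ have the same law, which is determined by the eigenvalues of $AK^{-1}$. Hence
\[
\Phi(K)+\log\det K=2\log\E(v^TK^{-1}v)^{\beta-1}+\text{const}.
\]
The function $1/(v^TK^{-1}v)=\min\{y^TKy:v^Ty=1\}$ is concave in $K$. Concavity is preserved by the power $1-\beta$, the expectation and the logarithm.

(b) Differentiating \eqref{eq:Z} and \eqref{eq:loss} gives
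\begin{equation}\label{eq:grad}
-\nabla\Phi(K)=\frac{\E[(g^TAg)^{\beta-1}gg^T]}{\E(g^TAg)^{\beta-1}}=\E(K+sA)^{-1},
\end{equation}
where $s$ has density proportional to the integrand in \eqref{eq:loss}. Take $K=\Omega$. Both $g$ and $z$ are independent radial multiples of $\Sigma^{1/2}u$, and $(z^TAz)^{\beta-1}zz^T$ is homogeneous of degree $2\beta$. So $\E S$ is a positive multiple of $-\nabla\Phi(\Omega)$. By \eqref{eq:homog}, it equals $-\nabla\Phi(t\Omega)$ for some $t>0$. Thus $t\Omega$ is a stationary point of the strictly convex function $\E L$.

(c) If \eqref{eq:exist} fails for $K_0$, then $L(K+tK_0)$ is strictly decreasing in $t\ge0$ for every $K\in\cK$, and there is no minimizer.

Now assume \eqref{eq:exist}. Extend $L$ to positive semidefinite matrices by \eqref{eq:Z}, allowing the value $+\infty$. The extension is lower semicontinuous by Fatou's lemma. On the closure of $\cK$, the term $\langle S,K\rangle$ is at least a positive multiple of $\|K\|$, while $\Phi(K)\ge\Phi(I)-\nu\log\|K\|$. So the minimum over the closure is attained at some $K_0$ with $Z(K_0)<\infty$.

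Suppose that $K_0$ is singular, and take $K_1\in\cK$. By monotone convergence,
\[
\lim_{t\downarrow0}\frac{Z(K_0)-Z(K_0+tK_1)}{t}
=\frac12\int(x^TAx)^{\beta-1}(x^TK_1x)\,e^{-x^TK_0x/2}\di x .
\]
The integrand is at least a positive multiple of $\|x\|^{2\beta}e^{-x^TK_0x/2}$, so the limit is infinite. Then $L(K_0+tK_1)<L(K_0)$ for small $t$, a contradiction. Hence $K_0\in\cK$, and uniqueness follows from (a).

The same argument shows that \eqref{eq:exist}, with the ordinary sample covariance, characterizes existence of the Gaussian MLE. In that case singular matrices are excluded because the objective is infinite there. Condition \eqref{eq:exist} does not depend on the positive weights given to the samples, which proves (c).

For the corollary, $K$ is the minimizer if and only if $-\nabla\Phi(K)$ agrees with $S$ on the diagonal and the edges. By \eqref{eq:grad} and \eqref{eq:homog}, each shape has exactly one representative for which $-\nabla\Phi(K)$ has trace one, and $-\nabla\Phi(K)$ is then its sign covariance. Since $\tr S=1$, the claim follows. The bound on $n$ is Proposition~\ref{prop:graph}(b), because \eqref{eq:exist} does not depend on the radii.
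\end{IEEEproof}

The reference does not affect consistency, but it does affect the variance. One update of the reference removes this effect.

\begin{theorem}\label{thm:eff}
Let $\cK\ni\Omega$ be the set of positive definite matrices in a linear space $\cL$, and assume $\E\rho^{4\beta}<\infty$. Let $\hat K_1$ minimize \eqref{eq:loss} with any fixed reference $A\succ0$, and let $\hat K_2$ minimize it with reference $\hat K_1$, using the same data. Scale $\hat K_2$ so that $\tr(\Sigma\hat K_2)=p$. As $n\to\infty$, the matrix $\sqrt n(\Sigma^{1/2}\hat K_2\Sigma^{1/2}-I)$ converges in law to a centered isotropic Gaussian on
\[
\cT=\{H\in\Sigma^{1/2}\cL\,\Sigma^{1/2}:\tr H=0\},
\]
whose variance in each direction of unit Frobenius norm is
\begin{equation}\label{eq:var}
\frac{2p(p+2)}{(p+2\beta)^2}\cdot\frac{\E\rho^{4\beta}}{(\E\rho^{2\beta})^2}.
\end{equation}
For the MGGD with parameter $\beta$, this equals the Cram\'er--Rao bound $2(p+2)/(p+2\beta)$. For $\beta=0$ and any elliptical distribution, it equals the Cram\'er--Rao bound $2(p+2)/p$ for the directions $z_i/\|z_i\|$.
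\end{theorem}

\begin{IEEEproof}
An invertible linear change of coordinates, applied to the data, the model and the reference, changes $L$ by a constant. We may therefore take $\Sigma=I$.

Write $S_n(A)$ for the reweighted covariance and $\mu(A)$ for its mean. For $S,A\succ0$, let $\kappa(S,A)$ be the minimizer of \eqref{eq:loss}, scaled to have trace $p$. The map $\kappa$ is smooth by the implicit function theorem, and is unchanged when either argument is rescaled. Theorem~\ref{thm:convex}(b) says that
\begin{equation}\label{eq:ident}
\kappa(\mu(A),A)=I\quad\text{for every }A\succ0 .
\end{equation}
By the central limit theorem, $A_n=\kappa(S_n(A),A)$ equals $I+O_P(n^{-1/2})$.

Near $A=I$, the derivative in $A$ of each summand of $S_n(A)$ is continuous and bounded by a multiple of $\rho^{2\beta}$. By the uniform law of large numbers, the derivative of $S_n-\mu$ tends to zero uniformly there. Hence
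\[
S_n(A_n)-\mu(A_n)=S_n(I)-\mu(I)+o_P(n^{-1/2}).
\]
Expanding $\kappa$ in its first argument around $\mu(A_n)$ and using \eqref{eq:ident}, we obtain
\[
\hat K_2-I=\partial_S\kappa(\mu(I),I)\,[S_n(I)-\mu(I)]+o_P(n^{-1/2}).
\]

It remains to compute this derivative. At $K=A=I$, the vector $x$ in \eqref{eq:hess} is spherical with $\|x\|^2\sim\chi^2_\nu$. So $-\nabla\Phi(I)=(\nu/p)I$. The Hessian maps $I$ to a multiple of $I$, and by \eqref{eq:sphere} it multiplies traceless matrices by $\nu(\nu+2)/(p(p+2))$. Multiplying $S$ by $\nu/\E\rho^{2\beta}$ places the population minimizer at $I$, and the trace normalization discards the component along $I$. Therefore
\[
\partial_S\kappa(\mu(I),I)=-\frac{p(p+2)}{(\nu+2)\,\E\rho^{2\beta}}\,\Pi_{\cT},
\]
where $\Pi_\cT$ is the orthogonal projection. The central limit theorem and \eqref{eq:sphere} now give \eqref{eq:var}.

In the MGGD, $\E\rho^{2\beta}=p/\beta$ and $\E\rho^{4\beta}=p(p+2\beta)/\beta^2$. The score in a unit direction $H\in\cT$ is $-\frac\beta2\rho^{2\beta}u^THu$. It is uncorrelated with the score for scale, and its variance is $(p+2\beta)/(2(p+2))$. The direction of $z$ has density proportional to $(\det K)^{1/2}(u^TKu)^{-p/2}$. Its score is $-\frac p2u^THu$, with variance $p/(2(p+2))$. In both cases \eqref{eq:var} is the inverse of the information.
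\end{IEEEproof}

In practice, $\Phi$ and its gradient are evaluated from one generalized eigendecomposition and one dimensional integrals. Existing Gaussian software can also be reused. By Theorem~\ref{thm:convex}(a), linearizing $\Phi+\log\det$ at an iterate $K_m$ gives an upper bound on $L$. Minimizing this bound is a Gaussian MLE problem with sample covariance $S+K_m^{-1}+\nabla\Phi(K_m)$, which dominates $S$ by \eqref{eq:grad}. This iteration never increases $L$, and its only fixed point is $\hat K$.

\section{Finite samples in general convex models}\label{sec:finite}

In this section $\beta=0$, $n\ge3$, and a single program is solved. Replacing the radius of each $z_i$ by an independent $\chi_p$ variable gives independent vectors $g_i\sim N(0,\Sigma)$ with the same directions. Define
\[
S_\circ=\frac1n\sum_{i=1}^ng_ig_i^T,
\]
and let $K_\circ$ be the Gaussian MLE for $S_\circ$ in $\cK$. It is not computable from the data, and serves as an oracle benchmark.

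Put $w_i=1/(g_i^TAg_i)$, let $\bar w$ be their average, and fix the scale of $\Sigma$ by $\E w_i=1$. Then
\[
S=\frac1n\sum_{i=1}^nw_ig_ig_i^T,\qquad M:=\E S=-\nabla\Phi(\Omega).
\]
The reference enters our bounds only through an effective rank $r$. We set
\[
r=\frac{\tr(A\Sigma)}{\lambda_{\max}(A\Sigma)},\qquad
\epsilon=\sqrt{\frac{\log\min(n,p)}{r}},\qquad \theta=1-\frac2r .
\]
The error of a matrix $K$ is measured by
\[
\err(K)=\sum_{j=1}^p\min(h_j^2,|h_j|),
\]
where the $h_j$ are the eigenvalues of $\Sigma^{1/2}K\Sigma^{1/2}-I$. This is the squared relative Frobenius error whenever all $|h_j|\le1$. The difficulty of the Gaussian problem is described by its local modulus
\[
\omega(\delta)=\E\sup\big\{|\langle S_\circ-\Sigma,K-\Omega\rangle|:K\in\cK,\ \err(K)\le\delta\big\}.
\]

\begin{theorem}\label{thm:finite}
There are absolute constants $c_0$ and $C$ with the following property. Let $\epsilon\le c_0$, let $\cK$ be any model containing $\Omega$, and let $\delta>0$. For every elliptical distribution, with probability at least $1-C\omega(\delta)/\delta-C/n$, both $\hat K$ and $K_\circ$ exist and

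(a) $\err(\bar w\hat K)\le\delta$ and $\err(K_\circ)\le\delta$;

(b) $D\big(\theta\bar w\hat K+(1-\theta)\Omega\,\big\|\,K_\circ\big)\le\epsilon\delta$.
\end{theorem}

The scalar $\bar w$ does not affect the estimated shape. The bound on $K_\circ$ in (a) is the usual localization bound for the Gaussian MLE, so the robust estimator inherits it under every convex cone of constraints. In (b), the first argument differs from $\Omega$ by exactly $1-2/r$ times the error matrix $\bar w\hat K-\Omega$. Thus, for small $\epsilon$, the two estimators are much closer to each other than their common error bound $\delta$.

No condition number is involved. For $A=I$, it suffices that $\tr\Sigma/\|\Sigma\|\ge C\log p$. When this fails, a small pilot estimate repairs it. By \cite[Theorem 1.1]{LR}, Tyler's estimator from $N\ge Ck$ samples in dimension $k$ estimates the inverse shape with relative spectral error at most $1/3$, with probability at least $1-e^{-cN}$. Apply it to any $k$ coordinates of $N$ separate samples, and pad its inverse with zeros to form $A$. Then $r\ge k/2$, whatever $\Sigma$ is. If $n,p\to\infty$, we can choose $k\le p$ with $\log\min(n,p)\ll k\ll n$, so that $\epsilon\to0$ at the cost of a vanishing fraction of the data.

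The proof compares the curvature and the noise of our loss with their Gaussian counterparts. Let
\[
B(K)=\Phi(K)-\Phi(\Omega)+\langle M,K-\Omega\rangle .
\]

\begin{proposition}\label{prop:curv}
If $r>2$, then for every $K\succ0$,
\[
D\big(\theta K+(1-\theta)\Omega\,\|\,\Omega\big)\le B(K)\le D(K\|\Omega).
\]
In particular, $B(K)\ge\err(K)/16$ when $r\ge4$.
\end{proposition}

\begin{IEEEproof}
The upper bound is the concavity of $\Phi+\log\det$. For the lower bound, take $\Sigma=I$ and $K=I+H$. Let $R_s=(I+sA)^{-1}$, where $s$ has density proportional to $\det(I+sA)^{-1/2}$. Then $M=\E R_s$ by \eqref{eq:grad}, and Jensen's inequality gives
\[
B(K)=2\log\E\det(I+R_sH)^{-1/2}+\E\tr(R_sH)
\ge\E\big[\tr(R_sH)-\log\det(I+R_sH)\big].
\]
Put $a=\|A\|$ and $\theta_s=1/(1+sa)$. By Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, the eigenvalues of $R_s^{1/2}HR_s^{1/2}$ are $t_jh_j$ with $t_j\in[\theta_s,1]$. For $h>-1$, the function $t\mapsto th-\log(1+th)$ is nondecreasing and convex on $[0,1]$. Hence $B(K)\ge D(I+tH\|I)$ for every $0\le t\le\E\theta_s$.

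The logarithmic derivative of the density of $s$ is $-\frac12\tr(AR_s)\le-ra/(2(1+sa))$. So $s$ is stochastically smaller than a variable with density proportional to $(1+sa)^{-r/2}$. Under the latter law $\theta_s$ has mean $1-2/r$, and therefore $\E\theta_s\ge\theta$. The last claim follows from $h-\log(1+h)\ge\frac14\min(h^2,|h|)$.
\end{IEEEproof}

\begin{proposition}\label{prop:noise}
Let $\epsilon\le c_0$ and $\Delta=S-\bar wM-(S_\circ-\Sigma)$. Then $\Var(\bar w)\le C/(nr)$, and for every seminorm $\|\cdot\|_\star$ on symmetric matrices,
\[
\E\|\Delta\|_\star\le C\epsilon\,\E\|S_\circ-\Sigma\|_\star .
\]
\end{proposition}

This proposition is proved in the appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
We may assume $c_0\le1/2$, so that $r\ge4$. Put $N=S/\bar w-M$ and $N_\circ=S_\circ-\Sigma$. By \eqref{eq:homog}, the matrices $\bar w\hat K$ and $K_\circ$ are the minimizers over $\cK$ of
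\[
F(K)=\langle N,K-\Omega\rangle+B(K),\qquad
F_\circ(K)=\langle N_\circ,K-\Omega\rangle+D(K\|\Omega),
\]
respectively. Both functions are convex and vanish at $\Omega$.

Let $\|X\|_\star$ be the supremum of $|\langle X,K-\Omega\rangle|$ over $K\in\cK$ with $\err(K)\le\delta$, and let $\eta=1/100$. By Proposition~\ref{prop:noise} and the Markov and Chebyshev inequalities, with the stated probability,
\[
\|N_\circ\|_\star\le\eta\delta,\qquad\|\Delta\|_\star\le\eta\epsilon\delta,\qquad|\bar w-1|\le\epsilon .
\]
Since $N-N_\circ=(\Delta+(1-\bar w)N_\circ)/\bar w$, on this event
\[
\|N-N_\circ\|_\star\le4\eta\epsilon\delta,\qquad\|N\|_\star\le3\eta\delta .
\]

If $K\in\cK$ and $\err(K)=\delta$, Proposition~\ref{prop:curv} shows that $F(K)$ and $F_\circ(K)$ are at least $\delta/16-3\eta\delta>0$. By convexity along segments from $\Omega$, both are positive whenever $\err(K)\ge\delta$. In particular, $F$ does not decrease along a whole ray from $\Omega$. So \eqref{eq:exist} holds, both minimizers exist, and (a) follows.

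Write $K=\bar w\hat K$ and $K'=\theta K+(1-\theta)\Omega\in\cK$. Using the lower bound of Proposition~\ref{prop:curv}, the optimality of $K$, and then the upper bound,
\begin{align*}
F_\circ(K')&\le\langle\theta N_\circ-N,K-\Omega\rangle+F(K)\\
&\le\langle\theta N_\circ-N,K-\Omega\rangle+F(K_\circ)\\
&\le\langle\theta N_\circ-N,K-\Omega\rangle+\langle N-N_\circ,K_\circ-\Omega\rangle+F_\circ(K_\circ).
\end{align*}
First order optimality of $K_\circ$ gives $D(K'\|K_\circ)\le F_\circ(K')-F_\circ(K_\circ)$. By (a), this is at most
\[
2\|N-N_\circ\|_\star+\frac2r\|N_\circ\|_\star\le10\eta\epsilon\delta,
\]
which proves (b).
\end{IEEEproof}

For graphs of small treewidth, chordal or not, the theorem applies far below $n=p$.

\begin{corollary}\label{cor:tw}
Let $\epsilon\le c_0$, let $\cK\ni\Omega$ be the model of a graph of treewidth less than $\tau$, and let $n\ge\tau+\log p$. For every $x\ge1$, the conclusions of Theorem~\ref{thm:finite} hold with $\delta=x^2\tau p/n$, with probability at least $1-C/x-C\sqrt{(\tau+\log p)/n}$.
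\end{corollary}

For a banded model, $\tau p$ is of the order of the number of parameters. The Cholesky factorization used in \cite{ZWG} appears in the proof, but the estimator does not need it.

\begin{IEEEproof}
Let $K\in\cK$ with $\err(K)\le\delta$, and put $K'=(K+\Omega)/2$. Since $h-\log(1+h)\le\min(h^2,|h|)$ for $h\ge-1/2$, we have $D(K'\|\Omega)\le\delta$. Let $U$ and $U+T$ be the Cholesky factors of $\Omega$ and $K'$. The matrix $R=I+U^{-1}T$ is triangular with positive diagonal, so
\[
\tr(T^T\Sigma T)=\|R-I\|_F^2\le\|R\|_F^2-p-2\sum_j\log R_{jj}=D(K'\|\Omega)\le\delta .
\]
The columns $U_j$ and $T_j$ are supported on the sets $J_j$ of Proposition~\ref{prop:graph}, and $U_j^T\Sigma U_j=1$. Let $W_j=\Sigma_{J_j}^{-1/2}(N_\circ)_{J_j}\Sigma_{J_j}^{-1/2}$, where the subscript selects a principal submatrix. Let $e_j=\Sigma_{J_j}^{1/2}U_j$, which is a fixed unit vector. Then
\[
\tfrac12|\langle N_\circ,K-\Omega\rangle|
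=\Big|\sum_j\big(2T_j^TN_\circ U_j+T_j^TN_\circ T_j\big)\Big|
\le2\Big(\delta\sum_j\|W_je_j\|^2\Big)^{1/2}+\delta\max_j\|W_j\|.
\]
Each $W_j$ is the error of a standard Gaussian sample covariance in dimension at most $\tau$. Hence $\E\|W_je_j\|^2\le(\tau+1)/n$. The standard tail bound \cite[Theorem 4.6.1]{Vershynin} and a union bound give $\E\max_j\|W_j\|\le C\sqrt{(\tau+\log p)/n}$. Therefore
\[
\omega(\delta)\le C\sqrt{\delta\tau p/n}+C\delta\sqrt{(\tau+\log p)/n},
\]
and Theorem~\ref{thm:finite} applies.
\end{IEEEproof}

When the graph is unknown, we add a penalty and solve the convex program
\begin{equation}\label{eq:lasso}
\hat K_\lambda=\arg\min_{K\succ0}\ \langle S,K\rangle+\Phi(K)+\lambda\|K\|_1,\qquad\lambda>0 .
\end{equation}
The proof of Theorem~\ref{thm:convex}(c) shows that it always has a unique solution. It requires neither chordality nor an ordering, and it attains the rate of the Gaussian graphical lasso \cite{Rothman} with no additional bias term.

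\begin{corollary}\label{cor:lasso}
Let $\epsilon\le c_0$, $n\ge\log p$ and $x\ge1$. Let the graph of $\Omega$ have edge set $E$ and maximum degree $d$, and suppose that
\[
x\max_j\Sigma_{jj}\sqrt{\frac{\log p}{n}}\le\lambda\le\frac{1}{96(d+1)\|\Omega\|}.
\]
Then $\err(\bar w\hat K_\lambda)\le C\lambda^2\|\Omega\|^2(p+|E|)$ with probability at least $1-C/x-C/n$.
\end{corollary}

\begin{IEEEproof}
Bernstein's inequality gives $\E\|S_\circ-\Sigma\|_\infty\le C\max_j\Sigma_{jj}\sqrt{\log p/n}$. By Proposition~\ref{prop:noise}, with the stated probability, $\|S-\bar wM\|_\infty\le\lambda/2$ and $\bar w\ge1/2$. Put $K=\bar w\hat K_\lambda$. Let $X$ contain the signs of $K-\Omega$ on the support of $\Omega$, and zeros elsewhere. Comparing the objective at $\hat K_\lambda$ and at $\Omega/\bar w$ yields
\[
\frac{\err(K)}{32}\le\bar wB(K)\le\frac\lambda2\|K-\Omega\|_1+\lambda\big(\|\Omega\|_1-\|K\|_1\big)\le\frac{3\lambda}2\langle X,K-\Omega\rangle .
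\]
We have $\|X\|\le d+1$ and $\|X\|_F^2\le p+2|E|$. Separating the eigenvalues $h_j$ with $|h_j|\le1$ from the others,
\[
\langle X,K-\Omega\rangle\le\|\Omega\|\Big(\sqrt{(p+2|E|)\err(K)}+(d+1)\err(K)\Big).
\]
By the upper bound on $\lambda$, the last term contributes at most $\err(K)/64$. Rearranging proves the claim.
\end{IEEEproof}

\section{Convexity in the scatter matrix}\label{sec:scatter}

Some structures, such as Toeplitz or banded covariances, are convex in $\Sigma$ rather than in $\Omega$. The same statistic gives an exact convex loss for them. In this section $S=\frac1n\sum_iz_iz_i^T/\|z_i\|^2$, and the scale is fixed by $\tr\Sigma=1$. For $X\succeq0$ with trace one and $\xi\sim N(0,I)$, define
\[
\Psi(X)=\tfrac12\E\big[\xi^TX\xi\,\log(\xi^TX\xi)\big]
=\frac12\int_0^\infty\frac{\det(I+2sX)^{-1/2}-e^{-s}}{s^2}\di s .
\]
The second form follows from $q\log q=\int_0^\infty s^{-2}\big(e^{-sq}-1+q(1-e^{-s})\big)\di s$. Up to sign and constants, $\Psi$ is the real analogue of the subentropy of \cite{JRW}.

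\begin{theorem}\label{thm:scatter}
Let $\cC\ni\Sigma$ be a closed convex set of positive semidefinite matrices with trace one, and let $m$ be its dimension.

(a) The loss $\Psi(X)-\langle S,X\rangle$ is $\frac1{15}$-strongly convex on $\cC$ in the Frobenius norm. Its expectation is minimized at $\Sigma$.

(b) For every $n\ge1$ and every elliptical distribution, its minimizer satisfies
\[
\E\|\hat\Sigma-\Sigma\|_F^2\le C\,\|\Sigma\|^2\,\frac mn .
\]
\end{theorem}

Up to the constant, (b) is the usual bound for projecting a Gaussian sample covariance onto $\cC$. No assumption on the effective rank is needed here.

\begin{IEEEproof}
(a) Let $X\succ0$ and $\tr H=0$. Since $\E\,\xi^TX\xi=1$, the Cauchy--Schwarz inequality and Proposition~\ref{prop:quad}(a) give
\[
\nabla^2\Psi(X)[H,H]=\frac12\E\frac{(\xi^TH\xi)^2}{\xi^TX\xi}\ge\frac12\big(\E|\xi^TH\xi|\big)^2\ge\frac{\|H\|_F^2}{15}.
\]
Strong convexity extends to singular matrices by continuity.

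Now work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_j$, and put $q=\xi^T\Sigma\xi$. By sign symmetry, the gradient $\frac12\E[(1+\log q)\xi\xi^T]$ of $\Psi$ at $\Sigma$ is diagonal, and so is $\E S$. Gaussian integration by parts gives
\[
\tfrac12\E[(1+\log q)\xi_j^2]=\tfrac12\E(1+\log q)+\E\frac{\sigma_j\xi_j^2}{q}.
\]
The last term is $(\E S)_{jj}$. So the gradient differs from $\E S$ by a multiple of $I$, which has no effect when the trace is fixed.

(b) Apply strong convexity to the empirical loss at its minimizer $\hat\Sigma$, and to the expected loss at $\Sigma$. Adding the two inequalities gives
\[
\|\hat\Sigma-\Sigma\|_F^2\le15\,\langle S-\E S,\hat\Sigma-\Sigma\rangle .
\]
Hence $\|\hat\Sigma-\Sigma\|_F$ is at most $15$ times the norm of the projection of $S-\E S$ onto the $m$-dimensional space parallel to $\cC$. It suffices to show that $f=g^THg/\|g\|^2$, with $g=\Sigma^{1/2}\xi$ and $\|H\|_F=1$, has variance at most $64\|\Sigma\|^2$.

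If $\|\Sigma\|\ge1/8$, this follows from $|f|\le1$. Otherwise, the Gaussian Poincar\'e inequality gives
\[
\Var f\le4\|\Sigma\|\,\E\frac{\|Hg\|^2}{q^2}=4\|\Sigma\|\sum_j(H^2)_{jj}\,\sigma_j\,\E\frac{\xi_j^2}{q^2}.
\]
Since $q^{-2}$ is decreasing in $\xi_j^2$, we have $\E[\xi_j^2q^{-2}]\le\E q^{-2}$. This is at most $4$ by Proposition~\ref{prop:quad}(b). Thus $\Var f\le16\|\Sigma\|^2$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

We have shown that the shape of an elliptical distribution can be estimated by ordinary convex optimization, under convex constraints on either the scatter matrix or its inverse. For the inverse, the three restrictions of \cite{ZWG} disappear: the shape parameter can be arbitrarily small, the graph can be arbitrary, and the penalized program needs no ordering. The estimator exists whenever the Gaussian MLE does, and loses no asymptotic efficiency after one update of the reference.

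The construction has a price. With a fixed reference the estimator is not affine equivariant, and Theorem~\ref{thm:finite} needs an effective rank of logarithmic size, which may call for a pilot estimate. We do not know whether some other convex loss avoids this. Our finite sample results concern estimation error at $\beta=0$, and do not address exact support recovery by \eqref{eq:lasso}. The constants were not optimized, and a numerical comparison with likelihood methods remains to be done.

\appendix
We prove Proposition~\ref{prop:noise}. Since the seminorm is arbitrary, we may take $\Sigma=I$. Taking $c_0$ small makes $r$ larger than any required constant.

\emph{Moments of the weights.} Let $a=\tr A$ and $q=g_1^TAg_1/a$, so that $aw_1=1/q$. For integers $1\le k\le r/8$, Proposition~\ref{prop:quad} and $\|A/a\|_F^2\le1/r$ give
\[
\|aw_1-1\|_{L^k}\le\|q^{-1}\|_{L^{2k}}\|q-1\|_{L^{2k}}\le C\sqrt{k/r}.
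\]
Since $a=\E q^{-1}\ge1$, centering yields
\begin{equation}\label{eq:wmom}
\|w_1-1\|_{L^k}\le C\sqrt{k/r}.
\end{equation}
The case $k=2$ proves the bound on $\Var(\bar w)$.

\emph{Decomposition.} Put $Y_i=g_ig_i^T-I$, $X_i=(w_i-1)Y_i$ and $y=\E\|\sum_iY_i\|_\star$. Then $\E X_i=M-I$, and
\begin{equation}\label{eq:decomp}
n\Delta=\sum_i(X_i-\E X_i)+n(\bar w-1)(I-M).
\end{equation}
We show that each term has expected seminorm at most $C\epsilon y$.

For the second term, \eqref{eq:grad} and \eqref{eq:homog} give $M\preceq I$ and $\tr M=p-2$. So $\|I-M\|_F\le2$. Choose a symmetric $H$ such that $\langle H,I-M\rangle=\|I-M\|_\star$ and $|\langle H,\cdot\rangle|\le\|\cdot\|_\star$. Proposition~\ref{prop:quad}(a), in dimension $np$, gives $y\ge\sqrt{2n/15}\,\|H\|_F$. Hence $\|I-M\|_\star\le Cy/\sqrt n$, and the second term contributes at most $Cy/\sqrt r\le C\epsilon y$.

For the first term we use the symmetrization, contraction and moment inequalities in \cite[Sections 3.2, 4.2 and 6.1]{LT}. Let $\zeta_i$ be independent random signs. By symmetrization, it suffices to bound $\E\|\sum_i\zeta_iX_i\|_\star$.

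\emph{The case $n<p^4$.} Conditionally on the $g_i$, the contraction principle removes the factors $w_i-1$. By the Cauchy--Schwarz inequality,
\[
\E\Big\|\sum_i\zeta_iX_i\Big\|_\star\le\Big(\E\max_i|w_i-1|^2\Big)^{1/2}\Big(\E\Big\|\sum_i\zeta_iY_i\Big\|_\star^2\Big)^{1/2}.
\]
Apply \eqref{eq:wmom} with $k=\lceil2\log n\rceil$. Since $\log n\le4\log\min(n,p)$, this $k$ is admissible, and the first factor is at most $Cn^{1/k}\sqrt{k/r}\le C\epsilon$. Removing the signs from the second factor costs a factor of two. For a vector-valued Gaussian polynomial of degree two, the $L^2$ and $L^1$ norms of its seminorm agree up to an absolute constant. So the second factor is at most $Cy$.

\emph{The case $n\ge p^4$.} Let $W$ be a standard Gaussian element of the space of symmetric matrices with the Frobenius inner product. Replacing the signs by standard Gaussian variables costs a constant factor. Given the $X_i$, the resulting sum is Gaussian with covariance operator $\mathcal V=\sum_iX_i\otimes X_i$. Its expected seminorm is therefore at most $\|\mathcal V\|^{1/2}\E\|W\|_\star$. By \eqref{eq:wmom}, Proposition~\ref{prop:quad}(a) and the Cauchy--Schwarz inequality,
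\[
\E\|\mathcal V\|\le n\sup_{\|H\|_F=1}\E\langle X_1,H\rangle^2+\big(n\,\E\|X_1\|_F^4\big)^{1/2}
\le\frac{C(n+\sqrt n\,p^2)}{r}\le\frac{Cn}{r}.
\]
It remains to show that $\sqrt n\,\E\|W\|_\star\le Cy$.

Let $g_i'$ be an independent copy of the sample, and put $b_i^\pm=(g_i\pm g_i')/\sqrt2$. These are independent standard Gaussian vectors, and
\[
\sum_i(g_ig_i^T-g_i'g_i'^T)=\sum_i\big(b_i^+(b_i^-)^T+b_i^-(b_i^+)^T\big).
\]
The left side has expected seminorm at most $2y$. The right side has the law of $\Gamma Q^{1/2}+Q^{1/2}\Gamma^T$, where $Q=\sum_ib_i^-(b_i^-)^T$ and $\Gamma$ is an independent $p\times p$ matrix of standard Gaussians.

By rotation invariance, $\E Q^{1/2}=\alpha I$ for a scalar $\alpha$. A uniformly chosen eigenvalue of $Q$ has mean $n$ and second moment $n(n+p+1)\le3n^2$, so H\"older's inequality gives $\alpha\ge\sqrt{n/3}$. The matrix $\Gamma+\Gamma^T$ has the law of $2W$. Jensen's inequality in $Q$ now yields $2y\ge2\alpha\,\E\|W\|_\star$, which completes the proof.

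\end{document}
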